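\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,shuffle,cite}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathbb X}
\newcommand{\cf}{\mathcal F}
\newcommand{\cg}{\mathcal G}
\newcommand{\ck}{\mathcal K}
\newcommand{\cs}{\mathcal S}
\newcommand{\cw}{\mathcal W}
\newcommand{\ep}{\varepsilon}
\newcommand{\dual}{T((\R^{1+d})^*)}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\theoremstyle{definition}
\newtheorem{example}[proposition]{Example}

\title[Signature stopping rules by separation]{Quickest Detection with Signature Hitting Times:\\ A Proof by Separation}
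\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Wang and Chakraborty that threshold rules, linear in the signature of the observed rough path, achieve the optimal value in quickest detection. As in their statement, the loss is any right continuous process with integrable supremum and need not be adapted. Our argument rests on one observation. Outside an event of small probability, the signatures seen up to a stopping time and the signatures seen at least $\ep$ after it lie in two disjoint compact sets. A hyperplane separates these sets, and the signature crosses it at most $\ep$ late. Randomized stopping times, continuous stopping policies and the space of stopped rough paths are not needed.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Bayesian quickest detection}
An observer watches a signal whose dynamics switch at a hidden random time $\theta$ and must decide when to announce the switch. In the Bayesian formulation, an alarm time $\tau$ is charged
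$$
\PP(\tau<\theta)+c\,\E[(\tau-\theta)^+].
$$
For a Brownian motion that gains a drift at an exponential time, it is optimal to stop once the posterior probability of a change reaches a fixed level \cite{Shiryaev}. For signals with memory, such as fractional Brownian motion, a good rule may have to use the whole observed history.

\subsection{Rough path signatures for optimal stopping}
The signature $\widehat\X^{<\infty}_{0,t}$ of the time-augmented signal stores that history as a sequence of iterated integrals. Wang and Chakraborty \cite{WC} study the rules
$$
\tau_l=\inf\bigl\{t\in[0,T]:|\langle l,\widehat\X^{<\infty}_{0,t}\rangle|\ge1\bigr\},
$$
where $l$ is a linear functional. Their main theorem \cite[Proposition 3.5]{WC} states that
\begin{equation}\label{eq:intro}
\inf_l\E[Y_{\tau_l\wedge T}]=\inf_\tau\E[Y_{\tau\wedge T}]
\end{equation}
for every right continuous loss $Y$ with integrable supremum, where $\tau$ runs over all stopping times of the observation. For continuous adapted $Y$ and one-sided thresholds, this identity is due to Bayer, Hager, Riedel and Schoenmakers \cite[Theorem 1.1]{BHRS}, who built on Kalsi, Lyons and Perez Arribas \cite{KLP}. Related work approximates progressively measurable processes by signature functionals, in measure or in mean \cite{Bank,BPS}.

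\subsection{Challenges of discontinuity}
A stopping time is in general a discontinuous function of the path, and a hitting time is a discontinuous function of the statistic being monitored. The proof in \cite{BHRS} handles this by randomization, in five stages. It represents a stopping time by a measurable policy on a metric space of stopped rough paths. It approximates that policy by continuous ones, which stop when their integrated square exceeds an independent random threshold. It derives an integral formula for the resulting value. It passes to signature policies in that formula by a density lemma. Finally, it removes the random threshold by conditioning and a shuffle identity. The proof in \cite[Appendix B]{WC} and the exposition in \cite[Section 5]{MD} take the same route, and we know of no other proof of \eqref{eq:intro}.

\subsection{Contribution}
We prove \eqref{eq:intro} under the hypotheses of \cite{WC}, without any intermediate class of stopping rules.
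\begin{enumerate}[wide,labelindent=0pt,label=(\roman*)]
\item \emph{Approximation by separation.} For any stopping time $\tau\le T$, separating two compact sets yields an $l$ such that $\tau\le\tau_l\wedge T\le\tau+\ep$ with probability at least $1-\ep$ (Proposition~\ref{prop:approx}). The loss plays no part in this step.
\item \emph{The optimal value.} Identity \eqref{eq:intro} follows by dominated convergence (Proposition~\ref{prop:main}). Its left side need not be a minimum, even when its right side is (Example~\ref{ex:attain}).
\end{enumerate}
Beyond the construction of the signature, we quote only the theorems of Lusin and Stone--Weierstrass. We use no result of \cite{WC} or \cite{BHRS}.

The tools are familiar. Combining the shuffle product with Stone--Weierstrass is the standard argument for universality of signatures \cite{LLN,KLP}. Restricting to a compact set of large probability, and approximating measurable maps by continuous ones, both occur in \cite{BHRS}. The pathwise description of stopping times is the easy half of Galmarino's test \cite[Chapter IV]{DM}. What we add is the choice of the two sets to be separated.

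\subsection{Structure of the paper}
Section~\ref{sec:prelim} fixes notation and proves two elementary facts about signatures. Section~\ref{sec:QD} contains the proof of \eqref{eq:intro}, followed by some consequences and an example. Section~\ref{sec:conclusion} is a brief summary.

\section{Preliminaries}\label{sec:prelim}
We need to know that the current signature determines the past, and that linear functionals separate disjoint compact sets of signatures. Throughout, $T>0$, $d\ge1$ and $p\ge1$ are fixed.

\subsection{Signatures of time-augmented rough paths}\label{sec:sig}
Let $I$ range over the finite words in the letters $0,1,\dots,d$, where $0$ labels time. We identify $T((\R^{1+d}))$ with the space of real families $g=(g^I)_I$ and give it the product topology, which is metrizable. An element $l\in\dual$ is a finitely supported family $(l_I)_I$, acting by $\langle l,g\rangle=\sum_I l_Ig^I$. The shuffle product $\shuffle$ is the bilinear map that sends two words to the sum of their order-preserving interleavings. The \emph{group-like elements} form the closed set $G$ of those $g$ for which
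\begin{equation}\label{eq:shuffle}
g^\varnothing=1,\qquad\langle l_1,g\rangle\langle l_2,g\rangle=\langle l_1\shuffle l_2,g\rangle\quad\text{for all }l_1,l_2\in\dual.
\end{equation}

Let $X:[0,T]\to\R^d$ be continuous and of bounded variation, and put $\widehat X_t=(t,X_t)$. Its signature at time $t$ is the element of $G$ whose coordinate at $I=i_1\cdots i_n$ is
\begin{equation}\label{eq:iterated}
\int_{0<u_1<\dots<u_n<t}d\widehat X^{i_1}_{u_1}\cdots d\widehat X^{i_n}_{u_n}.
\end{equation}
Truncating these paths at level $\lfloor p\rfloor$ and taking the closure in $p$-variation distance gives the space $\widehat\Omega^p_T$ of time-augmented geometric $p$-rough paths.

Lyons' extension theorem \cite[Theorem 3.7]{LCL} extends each $\widehat\X\in\widehat\Omega^p_T$ to a continuous path $t\mapsto\widehat\X^{<\infty}_{0,t}\in G$, its \emph{signature}, which agrees with \eqref{eq:iterated} in the bounded variation case. Each new level over an interval is constructed as a limit of polynomials in the lower levels over subintervals. Moreover, convergence in $\widehat\Omega^p_T$ implies uniform convergence of every coordinate of the signature \cite[Corollary 9.11]{FV}.

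\begin{definition}
Let $\cw$ be the set of continuous paths $x:[0,T]\to G$ such that
\begin{equation}\label{eq:time}
x^{I0}_t=\int_0^t x^I_u\,du\qquad\text{for all words $I$ and all }t\in[0,T],
\end{equation}
with the topology of uniform convergence of each coordinate. Let $\cg_t$ be the $\sigma$-field on $\cw$ generated by the evaluations $x\mapsto x_s$, $s\le t$.
\end{definition}

Every signature path belongs to $\cw$, because \eqref{eq:time} holds for \eqref{eq:iterated} and is preserved by uniform limits. The space $\cw$ is closed in a countable product of copies of $C([0,T])$. Hence it is Polish, its Borel $\sigma$-field is $\cg_T$, and the map $(t,x)\mapsto x_t$ is continuous.

The next lemma is the elementary case of uniqueness of signatures \cite{HL,BGLY}. Its proof by moments is known; compare \cite[Lemma 2.6]{CGS}.

\begin{lemma}\label{lem:past}
If $x,y\in\cw$ and $x_s=y_t$, then $s=t$ and $x=y$ on $[0,t]$.
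\end{lemma}
\begin{proof}
By \eqref{eq:time} for the empty word, $s=x^0_s=y^0_t=t$. We may assume $t>0$. Fix a word $I$ and an integer $k\ge0$, and let $J$ be $I$ followed by $k+1$ zeros. Iterating \eqref{eq:time} gives
$$
0=x^J_t-y^J_t=\int_0^t\frac{(t-u)^k}{k!}\,(x^I_u-y^I_u)\,du.
$$
The continuous function $x^I-y^I$ is thus orthogonal to all polynomials on $[0,t]$, so it vanishes there.
\end{proof}

\subsection{Separation by signature functionals}
We use two classical theorems in the following forms.
\begin{itemize}[leftmargin=*]
\item \emph{Lusin} \cite[Theorem 17.12]{Kechris}. Let $\mu$ be a Borel probability measure on a Polish space, $f$ a real Borel function on it, and $\ep>0$. There is a compact set $\ck$ with $\mu(\ck)\ge1-\ep$ such that $f|_\ck$ is continuous.
\item \emph{Stone--Weierstrass} \cite[Theorem 7.32]{Rudin}. An algebra of real continuous functions on a compact metric space $M$ that contains the constants and separates points is uniformly dense in $C(M)$.
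\end{itemize}

\begin{lemma}\label{lem:sep}
If $A,B\subset G$ are disjoint compact sets, there is $l\in\dual$ such that $|\langle l,\cdot\rangle|<1$ on $A$ and $\langle l,\cdot\rangle>1$ on $B$.
\end{lemma}
\begin{proof}
The functions $\langle l,\cdot\rangle$ on $A\cup B$ are continuous and separate points. By \eqref{eq:shuffle} they form an algebra containing the constants. Hence one of them is at uniform distance less than $1$ from the continuous function that equals $0$ on $A$ and $2$ on $B$.
\end{proof}

\section{Quickest detection with signature hitting times}\label{sec:QD}
We first describe the stopping problem, and then apply the two lemmas to it.

\subsection{Problem setup}
Let $\widehat\X$ be a stochastic process with paths in $\widehat\Omega^p_T$, defined on an arbitrary probability space $(\Omega,\cf,\PP)$. Write $S_t=\widehat\X^{<\infty}_{0,t}$. As in \cite[Appendix B]{WC}, the observation filtration is the one generated by the rough path:
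$$
\cf^X_t:=\sigma(\widehat\X_{0,s}:s\le t)=\sigma(S_s:s\le t).
$$
The second equality holds by the construction of the signature recalled in Section~\ref{sec:sig}. Thus $S$ is a random element of $\cw$, and $\cf^X_t$ consists of the events $\{S\in D\}$ with $D\in\cg_t$. Let $\cs$ be the set of stopping times, that is, of random times $\tau\in[0,\infty]$ with $\{\tau\le t\}\in\cf^X_t$ for all $t\in[0,T]$.

\subsection{Detection objectives}
The problem is to minimize $\E[Y_{\tau\wedge T}]$ over $\tau\in\cs$, for a real process $Y$ on $(\Omega,\cf,\PP)$. In \cite{WC} the observation follows one rough path up to a change-point $\theta\ge0$ of finite mean, and the increments of a second one afterwards. The two losses considered there are
$$
Y^1_t=\mathbf 1_{\{t<\theta\}}+c(t-\theta)^+,\qquad Y^2_t=a(t-\theta)^-+b(t-\theta)^+.
$$
Both are right continuous with integrable supremum on $[0,T]$. In general neither is adapted to $(\cf^X_t)$. We make no assumption on the law of $\widehat\X$ or on its relation to $Y$.

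\subsection{Optimality of signature hitting times}
\begin{definition}
For $l\in\dual$, the \emph{signature hitting time} is
$$
\tau_l:=\inf\{t\in[0,T]:|\langle l,S_t\rangle|\ge1\},\qquad\inf\emptyset:=\infty.
$$
\end{definition}

Since $\tau_l$ is the entrance time of a continuous adapted process into a closed set, it belongs to $\cs$. Conversely, these times approximate every element of $\cs$ from the right.

\begin{proposition}\label{prop:approx}
For every $\tau\in\cs$ with $\tau\le T$ and every $\ep\in(0,1)$, there is $l\in\dual$ such that
$$
\PP\bigl(\tau\le\tau_l\wedge T\le\tau+\ep\bigr)\ge1-\ep.
$$
\end{proposition}
\begin{proof}
We first write $\tau$ as a function of the path. For each rational $q\in(0,T)$ choose $D_q\in\cg_q$ with $\{\tau<q\}=\{S\in D_q\}$, and put $\rho(x):=\inf\{q:x\in D_q\}\wedge T$ for $x\in\cw$. Then $\tau=\rho(S)$, and
$$
\{\rho<t\}=\bigcup_{q<t}D_q\in\cg_t,\qquad t\in[0,T].
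$$
In particular $\rho$ is Borel, and whether $\rho(x)<t$ depends only on $x|_{[0,t]}$.

By Lusin's theorem there is a compact $\ck\subset\cw$ such that $\PP(S\in\ck)\ge1-\ep$ and $\rho|_\ck$ is continuous. Define
$$
A:=\{x_t:x\in\ck,\ 0\le t\le\rho(x)\},\qquad
B:=\{y_t:y\in\ck,\ \rho(y)+\ep\le t\le T\}.
$$
These subsets of $G$ are compact, being continuous images of closed subsets of $[0,T]\times\ck$. They are also disjoint. Indeed, by Lemma~\ref{lem:past} a common point would give a time $t$ and paths $x,y$ that agree on $[0,t]$ and satisfy $\rho(y)<t\le\rho(x)$, contrary to the previous paragraph.

Take $l$ from Lemma~\ref{lem:sep} and suppose that $S\in\ck$. For $t\le\tau$ we have $S_t\in A$, so $\tau_l\ge\tau$. If $\tau+\ep\le T$, then $S_{\tau+\ep}\in B$, so $\tau_l\le\tau+\ep$. Otherwise $T<\tau+\ep$. In both cases $\tau\le\tau_l\wedge T\le\tau+\ep$.
\end{proof}

Approximation from the right is what a right continuous loss requires. We can now prove \cite[Proposition 3.5]{WC}.

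\begin{proposition}[Wang and Chakraborty]\label{prop:main}
Let $Y$ be a real process with right continuous paths, not necessarily adapted, such that $\E[\sup_{t\le T}|Y_t|]<\infty$. Then
$$
\inf_{l\in\dual}\E[Y_{\tau_l\wedge T}]=\inf_{\tau\in\cs}\E[Y_{\tau\wedge T}].
$$
\end{proposition}
\begin{proof}
The inequality $\ge$ holds because $\tau_l\in\cs$. For the converse, let $\tau\in\cs$, and apply Proposition~\ref{prop:approx} to $\tau\wedge T$ with $\ep=2^{-n}$ to obtain $l_n$. By the Borel--Cantelli lemma, almost surely
$$
\tau\wedge T\le\tau_{l_n}\wedge T\le(\tau\wedge T)+2^{-n}\qquad\text{for all large }n.
$$
Right continuity and dominated convergence give $\E[Y_{\tau_{l_n}\wedge T}]\to\E[Y_{\tau\wedge T}]$.
\end{proof}

\subsection{Consequences and an example}
The proof is now complete. We record what else it gives, and one thing that cannot be improved.

\begin{remark}[One-sided rules and larger filtrations]
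The functional in Lemma~\ref{lem:sep} exceeds $1$ on $B$ without an absolute value. Both propositions therefore hold for the half-space hitting times $\inf\{t\in[0,T]:\langle l,S_t\rangle\ge1\}$ as well, which recovers \cite[Theorem 1.1]{BHRS}. They also hold for stopping times of the completed right continuous filtration. For such a time the sets $D_q$ can still be chosen up to null events, so $\tau=\rho(S)$ almost surely.
\end{remark}

\begin{remark}[Delay and false alarm]
The coefficient $l$ in Proposition~\ref{prop:approx} does not depend on a loss, so it controls the two detection errors separately. Splitting according to the event in that proposition gives
$$
\PP(\tau_l\wedge T<\theta)\le\PP(\tau<\theta)+\ep,\qquad
\E[(\tau_l\wedge T-\theta)^+]\le\E[(\tau-\theta)^+]+(1+T)\ep.
$$
\end{remark}

Optimality of signature rules has to be understood as an equality of infima, which is the precise form given to it in \cite{WC}. An optimal stopping time may exist while no $\tau_l$ is optimal.

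\begin{example}\label{ex:attain}
Let $d=1$ and $T=3$, let $\theta$ be uniform on $(0,1)$, and set
$$
X_t=(t-\theta)^+,\qquad Y_t=|t-e^\theta|.
$$
For $t>0$ we have $\{e^\theta\le t\}=\{X_t\ge t-\log t\}$, so $e^\theta$ is a stopping time with zero loss. Suppose that some $\tau_l$ also has zero expected loss. Then $\tau_l=e^\theta\in(0,T)$ almost surely. By \eqref{eq:iterated}, there is a polynomial $Q$ with $\langle l,S_t\rangle=Q(\theta,t)$ for $t\ge\theta$. Continuity of $S$ forces $Q(u,e^u)^2=1$ for almost every $u\in(0,1)$, and hence for all real $u$ by analyticity. The exponential function is transcendental, so $Q^2\equiv1$. But then $\tau_l\le\theta<e^\theta$, a contradiction.
\end{example}

\section{Conclusion}\label{sec:conclusion}
Signature hitting times achieve the optimal detection value because the current signature determines whether a given rule has already stopped. Lusin's theorem turns this fact into two disjoint compact sets, and the shuffle identity places a hyperplane between them. The loss enters only through one application of dominated convergence. Like the proof by randomization, the argument is qualitative and gives no bound on the truncation level of $l$.

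\end{document}
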